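# How Far Birnbaum-Saunders and Lognormal Kernel Estimators Can Be Improved for Sharply Declining Duration Densities

Claude

*Autonomous unpublished manuscript*

The integrated squared bias of the Birnbaum-Saunders (BS) and lognormal (LN) kernel estimators is governed by $\int(xf'+x^2f'')^2dx$. We study estimation from independent observations when this functional is bounded and $E(1/X)$ may be infinite. For uniformly bounded densities, the minimax mean integrated squared error is asymptotic to an explicit constant times $(\ln n/n)^{4/5}$. Knowing that the density is non-increasing is asymptotically worth exactly a doubling of the sample, and knowing that it is convex removes the logarithm. No estimator with a non-random kernel obtains either gain in full. On all three classes we find the exact asymptotic risk of the best non-negative kernel. The BS and LN estimators, modified near the origin, come asymptotically within 4.1% of it. For densities with a pole of order less than $1/2$ we find the minimax rates, and there monotonicity improves the power of $n$.

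*Key Words:* Birnbaum-Saunders kernel; Lognormal kernel; Minimax lower bound; Pinsker constant; Order restrictions; Durations.

*JEL Classification Numbers:* C13, C14, C41.

## 1. INTRODUCTION

Times between trades are mostly very short and occasionally very long, so their density falls steeply from the origin and has a long tail. Jin and Kawczak (2003) designed the BS and LN kernel estimators for this shape. Their expansion of the mean integrated squared error (MISE) gives the rate $n^{-4/5}$ in terms of two functionals,

$$\int_0^\infty\big(xf'(x)+x^2f''(x)\big)^2dx\qquad\text{and}\qquad\int_0^\infty x^{-1}f(x)\,dx. \tag{1}$$

They close by suggesting other kernels, such as Pareto and Burr. However, the second functional is infinite for every non-increasing density. We ask what another kernel, or any other estimator, can achieve when only the first is bounded.

Earlier work avoids the difficulty in two ways. One is to smooth more heavily near the origin, as do the gamma kernels of Chen (2000) and the re-formulated BS and LN kernels of Igarashi and Kakizawa (2014) and Igarashi (2016). This requires more regularity at the origin than the first functional provides. The other is to keep the multiplicative structure and work with the Mellin transform, as in Geenens (2017) and Brenner Miguel, Comte and Johannes (2021). The latter note that their unweighted risk bound needs $E(1/X)<\infty$, and they develop minimax theory for a weighted loss. Lower bounds for particular asymmetric kernels on Hölder classes are given by Bertin and Klutchnikoff (2011) and Ouimet (2026).

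The literature on order restrictions suggests that the declining shape should be of no help. On ordinary smoothness classes, such restrictions improve neither the minimax rate (Kiefer (1982)) nor the exact constant (Efromovich (2001)). That constant goes back to Pinsker (1980) and Efromovich and Pinsker (1982).

We show that the answer is different under the BS and LN smoothness condition. For uniformly bounded densities, every estimator loses a factor $(\ln n)^{4/5}$ in the worst case. Monotonicity changes the exact constant, and convexity changes the rate. If a pole of order less than $1/2$ is allowed, monotonicity also changes the rate. We prove separate lower bounds for all non-random kernels at once. Our logarithm counts the scales on which estimation is hard. A logarithm of similar origin appears in Birgé's (1987) $L^1$ bounds for unimodal densities, where no smoothness is assumed.

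### 1.1. Outline of paper

Section 2 defines the classes and states four propositions. Section 3 relates them to common duration laws, and Section 4 compares the constants. Section 5 concludes. All proofs are in the Appendix.

## 2. MINIMAX RISKS AND MODIFIED BS AND LN ESTIMATORS

Let $X_1,\dots,X_n$ be independent with density $f$ on $(0,\infty)$. Write $\|\cdot\|$ for the $L^2$ norm and $D=x\,d/dx$, so that $D^2f=xf'+x^2f''$. Fix $M,L>0$ and $a\in(1/2,1]$. Let $\mathcal F_0$ be the set of densities satisfying:

(B1) $f$ is twice continuously differentiable on the open half-line.

(B2) $\|D^2f\|^2\le L$.

(B3) $f(x)\le Mx^{a-1}$ for all $x>0$.

Let $\mathcal F_1$ consist of its non-increasing members and $\mathcal F_2\subset\mathcal F_1$ of its convex members.

*Note:* A bounded density that satisfies assumptions (A1) and (A2) of Jin and Kawczak belongs to $\mathcal F_0$ with $a=1$, for some $M$ and $L$. We omit their (A3), which is incompatible with $0<f(0+)<\infty$. Indeed, it says that a constant-coefficient differential expression in $f(e^u)$, with a nonzero term of order zero, tends to zero as $u\to-\infty$. Integrating against translates of a test function then gives $f(0+)=0$.

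A *kernel estimator* is any estimator

$$\hat f(x)=n^{-1}\sum_{i=1}^nK(x,X_i),$$

where $K$ is measurable and non-random. The kernel may depend on $n$ and on the class, and its shape and bandwidth may vary arbitrarily with $x$. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. The BS and LN kernels with bandwidth $b$ are $K(x,s)=s^{-1}g_\sigma(\ln(s/x))$, where

$$g_\sigma(z)=\begin{cases}\cosh(z/2)\,\phi_\sigma\big(2\sinh(z/2)\big),\quad \sigma^2=b&\text{(BS)},\\ \phi_\sigma(z),\quad\sigma^2=4\ln(1+b)&\text{(LN)}.\end{cases}\tag{2}$$

Define the minimax risk

$$R_n(k)=\inf_{\hat f}\sup_{f\in\mathcal F_k}E_f\|\hat f-f\|^2 .$$

Let $R_n^{K}(k)$ be the same infimum over kernel estimators, and $R_n^+(k)$ the infimum over those with $K\ge0$. Finally, put

$$\Psi_n(c,\tau)=\frac54L^{1/5}\Big(\frac{c\,\tau M\ln n}{n}\Big)^{4/5},\qquad c_P=\frac{8\sqrt2}{15\pi},\quad c_E=\frac3{5\sqrt5},\quad c_G=\frac1{2\sqrt\pi}.$$

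These constants belong to the Pinsker, Epanechnikov and Gaussian kernels.

**PROPOSITION 2.1 (Bounded densities).** *Let $a=1$. As $n\to\infty$:*

*(i) For arbitrary estimators,*
$$R_n(0)\sim\Psi_n(c_P,\tfrac45),\qquad R_n(1)\sim\Psi_n(c_P,\tfrac25),\qquad R_n(2)\asymp n^{-4/5}.$$

*(ii) For kernel estimators,*
$$R^K_n(0)\sim\Psi_n(c_P,\tfrac45),\qquad R^K_n(1)\sim\Psi_n(c_P,\tfrac35),$$
$$3^{-1/5}-o(1)\le \frac{R^K_n(2)}{\Psi_n(c_P,\frac15)}\le1+o(1).$$

*(iii) For non-negative kernels,*
$$R^+_n(0)\sim\Psi_n(c_E,\tfrac45),\qquad R^+_n(1)\sim\Psi_n(c_E,\tfrac35),\qquad R^+_n(2)\sim\Psi_n(c_E,\tfrac15).$$

Informally, smoothness determines the risk above $x=n^{-\tau}$. Below that point, boundedness or shape already gives a negligible error. The factor $\tau M\ln n$ is, to first order, the largest value of the second functional in (1) when it is cut off at $n^{-\tau}$.

This suggests how to modify the BS and LN estimators. For $k=0,1,2$ take $\tau=\frac45,\frac35,\frac15$, respectively. For $x>n^{-\tau}$ keep the original estimator, with $\sigma^5=c_G\tau M\ln n/(nL)$. For $x\le n^{-\tau}$ use zero if $k=0$ or $x\le1/n$. Otherwise find $y=2^i/n$ with $y<x\le 2y$ and use the moving average

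$$\frac{\#\{l:|X_l-x|\le w\}}{2nw},\qquad w=\frac y4\,(ny)^{-1/(2k)}.$$

The result is again a non-negative kernel estimator.

**PROPOSITION 2.2 (Modified BS and LN).** *Let $a=1$. The maximal MISE of either modified estimator over $\mathcal F_k$ is at most $(1+o(1))\Psi_n(c_G,\tau)$. In particular, it is less than $1.041\,R_n^+(k)$ for large $n$.*

Jin and Kawczak consider a fixed density. The logarithm cannot be avoided in that setting either.

**PROPOSITION 2.3 (A fixed density).** *Let $a=1$. For every sequence of estimators $\hat f_n$ and every positive sequence $\epsilon_n\to0$, there is an $f\in\mathcal F_1$ with*

$$\limsup_{n\to\infty}\frac{E_f\|\hat f_n-f\|^2}{\epsilon_n(\ln n/n)^{4/5}}=\infty .$$

To treat poles, let $j\in\{0,\dots,4\}$ and $d_j=6a-1-j(1-a)$, and define

$$\omega_j(n)=\begin{cases}n^{-4(2a-1)/d_j}&\text{if }a>\frac{j+1}{j+2},\\ n^{-(2a-1)/a}\ln n&\text{if }a=\frac{j+1}{j+2},\\ n^{-(2a-1)/a}&\text{if }a<\frac{j+1}{j+2}.\end{cases}$$

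**PROPOSITION 2.4 (Poles).** *Let $1/2<a<1$. For $k=0,1,2$,*

$$R_n(k)\asymp\omega_{2k}(n),\qquad R_n^K(k)\asymp R_n^+(k)\asymp\omega_{\max(2k-1,0)}(n).$$

## 3. APPLICATION TO DURATION LAWS

For $1/2<a\le1$ and $r>0$, the Weibull density $ax^{a-1}e^{-x^a}$ and the Burr density $ax^{a-1}(1+rx^a)^{-1-1/r}$ are products of non-negative, non-increasing convex functions. Both satisfy $|D^2f|\le Cf$, so they lie in $\mathcal F_2$ for suitable $M$ and $L$. Both also have $E(1/X)=\infty$. The unmodified BS and LN estimators therefore have infinite MISE, by the variance calculation in Lemma A.1 with $\delta=0$. The Burr(1,3,1) density simulated by Jin and Kawczak vanishes at the origin and does not show this effect.

Table 1 gives the rates for the classes containing these laws. For every $a\in(1/2,1)$, monotonicity improves the power of $n$. Kernel estimators lose a power of $n$ on $\mathcal F_1$ exactly when $a>2/3$, and on $\mathcal F_2$ exactly when $a>4/5$.

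**TABLE 1.** Exponent $\gamma$ in the best worst-case rate $n^{-\gamma}$.

| $a$ | $\mathcal F_0$ | $\mathcal F_1$, kernels | $\mathcal F_1$, all | $\mathcal F_2$, kernels | $\mathcal F_2$, all |
|---|---|---|---|---|---|
| 0.6 | 0.308 | 0.333 | 0.333 | 0.333 | 0.333 |
| 0.7 | 0.500 | 0.552 | 0.571 | 0.571 | 0.571 |
| 0.9 | 0.727 | 0.744 | 0.762 | 0.780 | 0.800 |

## 4. COMPARISON OF CONSTANTS

Let $a=1$. The sample size at which $\Psi_n(c,\tau)$ reaches a given small value is asymptotically proportional to $c\tau$. In particular, $R_{2n}(0)\sim R_n(1)$. Table 2 uses $c_P\approx0.2401$, $c_E\approx0.2683$ and $c_G\approx0.2821$.

**TABLE 2.** Limiting relative sample sizes for equal worst-case MISE.

| Procedure and class | Relative sample size |
|---|---|
| Best estimator on $\mathcal F_1$ | 1 |
| Best kernel on $\mathcal F_1$ | 1.5 |
| Best non-negative kernel on $\mathcal F_1$ | 1.68 |
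| Modified BS or LN on $\mathcal F_1$ | at most 1.77 |
| Best estimator on $\mathcal F_0$ | 2 |

Replacing the modified BS or LN kernel by a Pareto, Burr or other non-negative kernel thus saves at most 5% of the observations. The larger gain comes from using the shape nonlinearly. These figures are limits and may be approached slowly.

## 5. CONCLUSION AND OUTLOOK

Under the BS and LN smoothness condition, no estimator has MISE $O(n^{-4/5})$ at every bounded non-increasing density. Convexity restores that rate uniformly over the class, but not for non-random kernels. On the three bounded classes, the modified BS and LN estimators are close to the best non-negative kernel estimators.

Two constants in Proposition 2.1 remain open. We have only the order of $R_n(2)$, and we have $R_n^K(2)$ within a factor $3^{1/5}$. Our estimators use the parameters of the class. Adaptation and dependent durations are not treated here.

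## APPENDIX

Constants $c,C>0$ do not depend on $n$ and may change from line to line. The map $Uf(u)=e^{u/2}f(e^u)$ is an isometry from $L^2(0,\infty)$ onto $L^2(\mathbb R)$, and $UD=(d/du-\frac12)U$. We write $\hat\kappa(t)=\int e^{itz}\kappa(z)\,dz$. Since $a>1/2$, the class $\mathcal F_0$ is bounded in $L^2$.

### A.1. Upper bounds

**LEMMA A.1.** *Let $\kappa\in L^1\cap L^2$ be real and let $K(x,s)=(xs)^{-1/2}\kappa(\ln(s/x))$. For $f\in\mathcal F_0$ and $\delta>0$,*

$$E\int_\delta^\infty(\hat f-f)^2\le L\,B(\kappa)^2+\frac1n\int\kappa(z)^2\,W(\delta e^z)\,dz,$$

*where $B(\kappa)=\sup_t|1-\hat\kappa(t)|/(t^2+\frac14)$ and $W(y)=\int_y^\infty s^{-1}f(s)\,ds$.*

*Proof.* We have $U(E\hat f)(u)=\int\kappa(v-u)Uf(v)\,dv$. The Fourier multiplier of $(d/du-\frac12)^2$ has modulus $t^2+\frac14$, so Plancherel's theorem gives the bias term. The substitution $z=\ln(s/x)$ gives

$$\int_\delta^\infty E K(x,X_1)^2dx=\int\kappa(z)^2W(\delta e^z)\,dz,$$

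which bounds $n$ times the integrated variance. ▮

We use three types of kernel. As $\sigma\to0$, each satisfies

$$B(\kappa)\le(1+o(1))\frac{\sigma^2}2,\qquad\|\kappa\|^2\le(1+o(1))\frac {c_*}\sigma,\qquad\int|z|\kappa^2=O(1).\tag{A.1}$$

For $\hat\kappa(t)=(1-\sigma^2t^2/2)_+$ this holds with $c_*=c_P$. For the Epanechnikov density with variance $\sigma^2$ it holds with $c_*=c_E$.

For BS and LN we have $\kappa(z)=e^{-z/2}g_\sigma(z)$. By (2), $g_\sigma$ is a symmetric density bounded by $\cosh(z/2)\phi_\sigma(z)$. Hence $\hat\kappa(t)=\int\cosh((it-\frac12)z)g_\sigma(z)\,dz$. The inequality $|\cosh w-1|\le\frac12|w|^2\cosh(\operatorname{Re}w)$ gives $B(\kappa)\le\frac12\int z^2\cosh^2(z/2)\phi_\sigma$. Also $\kappa^2\le e^{-z}\cosh^2(z/2)\phi_\sigma^2$. So (A.1) holds with $c_*=c_G$.

**LEMMA A.2.** *Let $j\in\{0,\dots,4\}$, $k=\lceil j/2\rceil$ and $N=ny^a\ge1$. There is an estimator with*

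$$\sup_{f\in\mathcal F_k}E\int_y^{2y}(\hat f-f)^2\le Cy^{2a-1}N^{-j/(j+1)},$$

*where $C$ depends only on $M$. For $j=0,1,3$ it is a non-negative kernel estimator.*

*Proof.* Put $p(z)=y^{1-a}f(yz)$, so that $p\le2M$ on $[\frac12,\infty)$. The statistic $\nu(\varphi)=N^{-1}\sum_i\varphi(X_i/y)$ has mean $\int\varphi p$ and variance at most $N^{-1}\int\varphi^2p$. It suffices to estimate $p$ in $L^2[1,2]$ with risk $CN^{-j/(j+1)}$. For $j=0$ use zero.

For $j=1,3$ use $\nu(1_{[z-h,z+h]})/(2h)$ with $h=N^{-1/(j+1)}/4$. Its variance is at most $M/(Nh)$. If $p$ is non-increasing, the absolute bias is at most $p(z-h)-p(z+h)$, which is bounded and has integral $O(h)$. If $p$ is convex, then $|p'|\le8M$ on $[\frac34,\infty)$. The bias then lies between $0$ and $h\{p'(z+h)-p'(z-h)\}$, which is $O(h)$ and has integral $O(h^2)$. In both cases the integrated squared bias is $O(h^j)$, as required.

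For $j=2,4$ we use two entropy bounds. The monotone functions $[1,2]\to[0,2M]$ have an $\epsilon$-net in $L^2$ of log-cardinality at most $C\epsilon^{-1}$ (van der Vaart and Wellner (1996, Theorem 2.7.5)). For convex functions the bound is $C\epsilon^{-1/2}$ (Guntuboyina and Sen (2013, Theorem 3.1), extending a result of Dryanov).

Take such a net $\mathcal N$ inside the class, with $\epsilon^2=N^{-j/(j+1)}$. Then $\ln|\mathcal N|\le CN\epsilon^2$. Let $\hat p$ minimize $\|q\|^2-2\nu(q)$ over $\mathcal N$, and let $q_0\in\mathcal N$ be nearest to $p$. Put $\lambda=t+\ln|\mathcal N|$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$,

$$\begin{aligned}\|\hat p-p\|^2&\le\epsilon^2+2\{\nu(\hat p-q_0)-\langle p,\hat p-q_0\rangle\}\\&\le\epsilon^2+C\|\hat p-q_0\|\sqrt{\lambda/N}+C\lambda/N.\end{aligned}$$

On this event $\|\hat p-p\|^2\le C(\epsilon^2+t/N)$. Integrate over $t$. ▮

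**Proof of Proposition 2.2 and the upper bounds in Propositions 2.1 and 2.4.** Use $j=2k$ for arbitrary estimators and $j=\max(2k-1,0)$ for kernel estimators. Set

$$\delta=n^{-(4-j)/d_j},\quad y_i=2^in^{-1/a},\quad v_i=\frac{y_i^{a-1}}n,\quad m_i=\big\lfloor(ny_i^a)^{1/(j+1)}\big\rfloor\tag{A.2}$$

for $0\le i\le i^*$, where $i^*$ is the last index with $y_i\le\delta$. Since $d_j=(2a-1)(j+1)+a(4-j)$, we have $i^*\asymp\ln n$ and

$$m_{i^*}\asymp n^{(2a-1)/d_j},\qquad v_{i^*}\asymp m_{i^*}^{-5},\qquad m_iv_i\asymp n^{-(2a-1)/a}\,2^{i\{a(j+2)/(j+1)-1\}}.$$

The sequence $m_i^5v_i$ is comparable to an increasing geometric sequence, because $5a/(j+1)+a-1>0$. Consequently, for all $a\in(1/2,1]$,

$$\sum_im_iv_i\asymp\omega_j(n),\qquad\sum_i(m_i^5v_i)^{1/2}\le C.\tag{A.3}$$

On $(0,y_0]$ estimate by zero, at a cost of $O(v_0)$. On $(y_0,\delta]$ apply Lemma A.2 block by block. The total risk on $(0,\delta]$ is $O(\omega_j(n))$. On $(\delta,\infty)$ apply Lemma A.1.

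If $a<1$, then $W(y)\le Cy^{a-1}$. The BS or LN kernel has risk $O(\sigma^4+v_{i^*}/\sigma)$ on $(\delta,\infty)$. With $\sigma=1/m_{i^*}$ this is $O(m_{i^*}v_{i^*})=O(\omega_j(n))$.

If $a=1$, then $\omega_j(n)=n^{-4/5}$ and $\delta=n^{-\tau}$ with $\tau=(4-j)/5$. Also $W(\delta e^z)\le\tau M\ln n+M|z|+1$. For $j=4$, the choice $\sigma=n^{-1/5}$ gives risk $O(n^{-4/5})$. For $j<4$, (A.1) bounds the risk on $(\delta,\infty)$ by

$$(1+o(1))\Big\{\frac{L\sigma^4}4+\frac{c_*\tau M\ln n}{n\sigma}\Big\}.$$

At $\sigma^5=c_*\tau M\ln n/(nL)$ the expression in braces equals $\Psi_n(c_*,\tau)$. The last claim of Proposition 2.2 follows from Proposition 2.1(iii) and $(c_G/c_E)^{4/5}<1.041$. ▮

### A.2. Tools for the lower bounds

*A base density.* Given $M'>0$ and $\eta\in(0,1]$, let

$$f_0(x)=(M'-\beta)e^{-(x/\alpha)^\eta}+\beta e^{-\gamma x}.\tag{A.4}$$

Here $\alpha,\beta>0$ are small and $\gamma\ge\beta$ makes the integral one. This density is convex and $f_0(0+)=M'$. By scaling, $\|D^2f_0\|\le C(\sqrt\alpha+\sqrt\beta)$, which can be made as small as we wish. On $(0,1]$, both $M'-f_0(x)$ and $-xf_0'(x)$ are at least $cx^\eta$.

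*Arbitrary estimators.* Let $f_\theta=f_0+\sum_l\theta_l\varphi_l$ be densities, where the $\varphi_l$ are bounded, orthonormal and have integral zero. Suppose that $f_\theta\ge\mu_l>0$ on the support of $\varphi_l$. Give the $\theta_l$ independent, smooth, compactly supported priors with Fisher informations $I_l$. The sample information about $\theta_l$ is at most $n/\mu_l$. The van Trees inequality (Gill and Levit (1995)), applied conditionally on the other coordinates, bounds the Bayes risk of any estimator by

$$E(\hat\theta_l-\theta_l)^2\ge(n/\mu_l+I_l)^{-1}.\tag{A.5}$$

We always take $\hat\theta_l=\langle\hat f-f_0,\varphi_l\rangle$, truncated to the range of $\theta_l$. Then $\|\hat f-f_\theta\|^2\ge\sum_l(\hat\theta_l-\theta_l)^2$.

Below, $\xi_{ir}$ are independent copies of a bounded variable with a smooth density, mean 0, variance 1 and Fisher information at most $1+\epsilon$. A smooth truncation of the normal law provides one.

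*Kernel estimators.* Suppose that a kernel estimator has maximal risk $\mathcal R\le1$ on $\mathcal F_k$. Put $Tf(x)=\int K(x,s)f(s)\,ds$ and $\Delta f=Tf-f$. For $f\in\mathcal F_k$ we have $\|Tf\|\le\|f\|+1\le C$, so

$$\mathcal R\ge\|\Delta f\|^2+\frac1n\iint K(x,s)^2f(s)\,ds\,dx-\frac Cn.\tag{A.6}$$

### A.3. Lower bounds for arbitrary estimators

**Proof of Proposition 2.1(i).** The case $k=2$ is treated in Section A.5. For $k\le1$ we place a Pinsker-type prior on many short cells, as in Golubev and Nussbaum (1990). The point is to determine how close to the origin these cells may lie.

*The prior.* Let $\tau^*=(4-2k)/5$. Fix $0<\tau<\tau^*$, $0<\epsilon<\min(\tau,\frac14)$ and an integer $m\ge2$. Take (A.4) with $M'=M$, $\eta<(\tau^*/\tau-1)/2$ and $\|D^2f_0\|\le(1-\sqrt{1-\epsilon})\sqrt L$. Put

$$\Omega=[n^{-\tau},n^{-\epsilon}],\qquad V_n=(\tau-\epsilon)M\ln n/n.$$

Choose successively orthonormal trigonometric polynomials $e_r$ of period 1 and degree at most $(r+4)/2$, with $\int_0^1 e_r=e_r(0)=e_r'(0)=e_r''(0)=0$. This is possible because $r+3$ linear conditions are imposed on a space of dimension at least $r+4$. Extended by zero outside $[0,1]$, $e_r$ is $C^2$, and $\|e_r''\|\le\pi^2(r+4)^2$. For $1\le r<m$ set

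$$s_r^2=\frac{m^2}{r^2}-1,\qquad A_m=\sum_r\frac{s_r^2}{1+s_r^2},\qquad B_m=\pi^4\sum_rs_r^2(r+4)^4.$$

Define $\ell$ by $V_nB_m\ell^{-5}=(1-2\epsilon)L$. Pack $\Omega$ with $Q\sim(\tau-\epsilon)\ln n/\ell$ consecutive cells $[x_i,(1+\ell)x_i]$, and take

$$\varphi_{ir}(x)=(\ell x_i)^{-1/2}e_r\Big(\frac{x-x_i}{\ell x_i}\Big),\qquad\theta_{ir}=(M/n)^{1/2}s_r\xi_{ir}.$$

*The constraints.* For large $n$ we have $n^{-1/5}\le\ell\le1$. Hence, for $0\le p\le k$ and $x\in\Omega$,

$$\begin{aligned}|x^p(f_\theta-f_0)^{(p)}(x)|&\le C(nx)^{-1/2}\ell^{-p-1/2}\\&\le C(xn^{\tau^*})^{-1/2}\le Cx^{(\tau^*/\tau-1)/2}=o(x^\eta).\end{aligned}\tag{A.7}$$

Every $f_\theta$ is therefore a density bounded by $M$, and it is non-increasing if $k=1$. Moreover, $f_\theta\to M$ uniformly on $\Omega$.

Next, $\|D^2\varphi_{ir}\|\le(1+o(1))\pi^2(r+4)^2\ell^{-2}$. So $\|D^2(f_\theta-f_0)\|^2$ has mean at most $(1-2\epsilon+o(1))L$. It is a sum of $Q$ independent terms, each $O(1/Q)$. By Chebyshev's inequality, $f_\theta\in\mathcal F_k$ with prior probability tending to one.

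*The risk.* The truncated loss $\sum(\hat\theta_{ir}-\theta_{ir})^2$ is always $O(Q/n)$. Parameters outside the class thus contribute $o(Q/n)$ to the Bayes risk. By (A.5),

$$R_n(k)\ge\frac{1+o(1)}{1+\epsilon}\,\frac{QM}nA_m=\frac{1+o(1)}{1+\epsilon}\{(1-2\epsilon)L\}^{1/5}V_n^{4/5}A_mB_m^{-1/5}.$$

As $m\to\infty$, $A_m\sim2m/3$ and $B_m\sim2\pi^4m^5/15$. Therefore

$$A_mB_m^{-1/5}\to\Big(\frac{80}{81\pi^4}\Big)^{1/5}=\frac54c_P^{4/5}.$$

After taking the lower limit in $n$, let $m\to\infty$, $\epsilon\to0$ and $\tau\to\tau^*$. ▮

**Proof of Proposition 2.3.** We superpose these priors, a standard route to individual lower bounds (see Antos, Györfi and Kohler (2000)). Take $k=1$, $\tau=\frac15$, $\epsilon=\frac1{10}$, $\eta=\frac14$ and $m=2$. For $p\ge1$ use the construction above at a sample size $n_p$, but with

$$\ell=\ell_p=A2^p(\ln n_p/n_p)^{1/5},$$

where $A\ge1$ is a constant. Choose the $n_p$ so large that $n_{p+1}>n_p^2$, $\ell_p\le1$, $\epsilon_{n_p}\le4^{-p}$, and (A.7) ensures monotonicity and $M/2\le f_\theta\le M$ on each region $\Omega$.

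These regions are disjoint and accumulate only at zero. Add all the perturbations, drawn independently, to $f_0$. The squared norm of $D^2$ applied to the $p$th perturbation is at most $C\ln n_p/(n_p\ell_p^5)=C(A2^p)^{-5}$. For large $A$, every resulting $f$ thus lies in $\mathcal F_1$.

Let $Z_p(f)$ be the expected truncated loss of $\hat f_{n_p}$ in the $p$th group of coefficients, divided by $Q_p/n_p$. Then $0\le Z_p\le C$, and (A.5) shows that its prior mean is at least $c$. By the reverse Fatou lemma, some $f$ has $\limsup_pZ_p(f)\ge c$. Since $Q_p/n_p\asymp2^{-p}(\ln n_p/n_p)^{4/5}$ and $\epsilon_{n_p}\le4^{-p}$, this $f$ has the required property. ▮

### A.4. Lower bounds for kernel estimators

**Proof of Proposition 2.1(ii) and (iii).** A non-random kernel must guard against a single oscillation at every possible location. This principle is familiar from Donoho, Liu and MacGibbon (1990) and Donoho, Johnstone, Kerkyacharian and Picard (1996). To obtain exact constants, we restore the shape constraint at a controlled cost and then average over locations.

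Let $\tau^*=\frac45,\frac35,\frac15$ for $k=0,1,2$. Fix $\tau$, $\epsilon$ and $\Omega$ as before, and put

$$h=(\ln n/n)^{1/5},\qquad L_\epsilon=(1-\epsilon)^2(1+\epsilon)^{-2}L.$$

It suffices to consider a subsequence on which $\mathcal R/h^4\to\bar r<\infty$. Take (A.4) with $M'=(1-\epsilon)M$, $\eta=1$ and $\|D^2f_0\|\le\epsilon\sqrt L/2$. By (A.6),

$$H=\int_0^\infty\!\!\int_\Omega K(x,s)^2\,ds\,dx<\infty .$$

*Step 1: test densities.* Let $\ell=1$ if $k=0$ and $\ell=h\ln n$ otherwise. Choose non-negative $w,\bar w\in C_c^\infty(0,1)$ with $\|w\|=1$, $\|\bar w\|\le1+\epsilon$, and $\bar w>w$ on the support of $w$. For $y\in J=[-\tau\ln n,\,-\epsilon\ln n-1]$ put $w_y(u)=\ell^{-1/2}w((u-y)/\ell)$, and define $\bar w_y$ likewise. With a constant $A$ and a phase $\vartheta$, let

$$\psi(x)=\psi_{y,t}(x)=x^{-1/2+it/h}\,w_y(\ln x),\qquad\chi_\vartheta=Ah^2t^{-2}\operatorname{Re}(e^{i\vartheta}\psi).$$

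Then $\|\psi\|=1$, and $\psi$ is supported in $G_y=[e^y,e^{y+\ell}]\subset\Omega$. All asymptotic estimates below are uniform in $y$, in $\vartheta$, and in $t$ in compact subsets of $\mathbb R\setminus\{0\}$. Since $h/\ell\to0$,

$$x^p\psi^{(p)}(x)=(it/h)^px^{-1/2+it/h}\{w_y(\ln x)+o(\ell^{-1/2})\},\qquad p=1,2.\tag{A.8}$$

The remainder vanishes off the support of $\psi$. The Riemann-Lebesgue lemma now gives $\|D^2\chi_\vartheta\|^2=A^2/2+o(1)$.

For $k=0$ put $q=0$, and note that $|\chi_\vartheta|\le Ch^2n^{\tau/2}\to0$. For $k=1,2$ let $q$ vanish to the right of $G_y$ and satisfy

$$(-1)^kq^{(k)}(x)=A(h/|t|)^{2-k}x^{-k-1/2}\,\bar w_y(\ln x).$$

By (A.8), the right side dominates $|\chi_\vartheta^{(k)}|$ for large $n$. Hence $q+\chi_\vartheta$ is non-increasing, is convex if $k=2$, and satisfies

$$0\le q+\chi_\vartheta\le q(0)\le Ch^{2-k}\ell^{1/2}n^{\tau/2}\to0.\tag{A.9}$$

The convergence holds because $\tau<(5-2k)/5$.

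For $k=1$, $\|D^2q\|=O(h/\ell)\to0$. For $k=2$, $U(x^2q'')=A\bar w_y$, while $|q'|\le C\ell^{1/2}e^{-3y/2}$ gives $\|xq'\|=O(\ell^{1/2})$. Another use of the Riemann-Lebesgue lemma shows that, for $k=2$,

$$\|D^2(q+\chi_\vartheta)\|^2=A^2\big(\|\bar w\|^2+\tfrac12\big)+o(1).$$

Take $A^2=2L'$, where $L'=L_\epsilon$ for $k\le1$ and $L'=L_\epsilon/3$ for $k=2$. Divide $f_0+q+\chi_\vartheta$ by its integral, which is $1+o(1)$. For large $n$ the result belongs to $\mathcal F_k$ and is at least $(1-2\epsilon)M$ on $\Omega$.

The mean of $\|\Delta(f_0+q+\chi_\vartheta)\|^2$ over $\vartheta\in[0,2\pi]$ is at least $L'h^4t^{-4}\|\Delta\psi\|^2$. Also $\|\Delta\psi\|\ge|1-\langle T\psi,\psi\rangle|$. Define

$$\lambda_n(t)=\frac1{|J|}\int_J\langle T\psi_{y,t},\psi_{y,t}\rangle\,dy.$$

Averaging (A.6) over $\vartheta$ and $y$ gives

$$\mathcal R\ge L'h^4\,\frac{|1-\lambda_n(t)|^2}{t^4}+(1-2\epsilon)\frac{MH}n-o(h^4).\tag{A.10}$$

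*Step 2: if $k=2$ and $K\ge0$, then (A.10) holds with $L'=L_\epsilon$.* Now take $A^2=L_\epsilon$ and use the normalization of $f_0+q$ as the test density. It belongs to $\mathcal F_2$ and has the same lower bound on $\Omega$. The oscillation $\chi_\vartheta$ will enter only through a comparison.

Let $\zeta\ge0$ be smooth, equal to 1 on $[0,3]$, and of bounded support. For $p=0,1$ put $\zeta_p(s)=(se^{-y})^p\zeta(se^{-y})$. The function $s^p\zeta(s)$ is the difference of the two bounded convex $C^2$ functions

$$g_\pm(s)=\int_s^\infty(r-s)\big((r^p\zeta(r))''\big)_\pm\,dr.$$

For a small fixed $c$, the normalizations of $f_0+cg_\pm(\cdot\,e^{-y})$ belong to $\mathcal F_2$, and so does $f_0$. Hence $\|\Delta\zeta_p\|\le C\mathcal R^{1/2}=O(h^2)$.

Fix $x\in G_y$. The convex function $F=q+\chi_\vartheta$ is linear on $[0,e^y]$ and satisfies (A.9). Its tangent at $x$ is therefore $c_0-c_1se^{-y}$ with $0\le c_0,c_1\le q(0)$. Since $F=F\zeta_0$, we have $F\ge c_0\zeta_0-c_1\zeta_1$, with equality at $x$. As $K\ge0$, it follows that

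$$\Delta q(x)+\Delta\chi_\vartheta(x)\ge-q(0)\{|\Delta\zeta_0(x)|+|\Delta\zeta_1(x)|\}.$$

This holds for all $\vartheta$ whenever $Tf_0(x)<\infty$, hence for almost every $x\in G_y$. Choose $\vartheta=\vartheta(x)$ so that $\Delta\chi_\vartheta(x)=-Ah^2t^{-2}|\Delta\psi(x)|$. Since $q(0)\to0$ and $\psi$ is supported in $G_y$,

$$\|\Delta q\|_{L^2(G_y)}\ge Ah^2t^{-2}|1-\langle T\psi,\psi\rangle|-o(h^2).$$

The mean of $\|\Delta f_0\|^2_{L^2(G_y)}$ over $y$ is at most $\ell\mathcal R/|J|=o(h^4)$. The mean of $\|\Delta(f_0+q)\|$ is thus at least $Ah^2t^{-2}|1-\lambda_n(t)|-o(h^2)$, and it is $O(h^2)$. Jensen's inequality and (A.6) prove the claim.

*Step 3: reduction to a single convolution kernel.* The operator $UTU^{-1}$ has kernel $\tilde K(u,v)=e^{(u+v)/2}K(e^u,e^v)$. By Plancherel's theorem,

$$\int_{\mathbb R}\|T\psi_{y,t}\|^2dt=2\pi h\iint\tilde K(u,v)^2w_y(v)^2\,du\,dv.$$

Integrating over $J$ gives $\|\lambda_n\|^2\le2\pi hH/|J|$. Thus $\lambda_n=\hat\kappa_n$ with $\|\kappa_n\|^2\le hH/|J|$. If $K\ge0$, then $\kappa_n\ge0$. Indeed, $\kappa_n$ is the density of the image of the finite measure $|J|^{-1}\tilde K(u,v)w_y(u)w_y(v)\,du\,dv\,dy$ under $(u,v,y)\mapsto(v-u)/h$.

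Put $V=(1-2\epsilon)(\tau-\epsilon)M$. Then (A.10) becomes

$$\bar r+o(1)\ge L'\,\frac{|1-\hat\kappa_n(t)|^2}{t^4}+(V+o(1))\|\kappa_n\|^2.$$

Along a further subsequence, $\|\kappa_n\|$ converges and $\kappa_n\to\kappa$ weakly in $L^2$. Define $\sigma\ge0$ by $L'\sigma^4/4=\bar r-V\lim\|\kappa_n\|^2$. Closed convex sets are weakly closed, so

$$|1-\hat\kappa(t)|\le\sigma^2t^2/2\ \text{ a.e.},\qquad\bar r\ge L'\sigma^4/4+V\|\kappa\|^2.\tag{A.11}$$

For the same reason, $\kappa\ge0$ if $K\ge0$. Since $\kappa\in L^2$, we have $\sigma>0$.

*Step 4: the constants.* By (A.11), $|\hat\kappa(t)|\ge(1-\sigma^2t^2/2)_+$. Hence $\|\kappa\|^2\ge c_P/\sigma$.

Suppose that $\kappa\ge0$. Parseval's identity and (A.11) give

$$\Big|\int\kappa(z)e^{-s^2z^2/2}dz-1\Big|\le\frac{\sigma^2s^2}2 .$$

Letting $s\to0$ shows first that $\int\kappa=1$ and then, by Fatou's lemma, that $\int z^2\kappa\le\sigma^2$. Therefore

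$$\frac45\le\int\kappa(z)\Big(1-\frac{z^2}{5\sigma^2}\Big)_+dz\le\|\kappa\|\Big(\frac{16\sqrt5\,\sigma}{15}\Big)^{1/2}.$$

This is Epanechnikov's (1969) bound $\|\kappa\|^2\ge c_E/\sigma$.

Minimizing over $\sigma$ in (A.11) yields $\bar r\ge\frac54L'^{1/5}(c_*V)^{4/5}$, with $c_*=c_P$ in general and $c_*=c_E$ for non-negative kernels. Let $\epsilon\to0$ and $\tau\to\tau^*$. Then $L'\to L$, except for signed kernels on $\mathcal F_2$, where $L'\to L/3$. ▮

### A.5. Lower bounds for poles

**Proof of Proposition 2.4.** We use the notation (A.2). Let $f_0(x)=\gamma^ax^{a-1}e^{-\gamma x}/\Gamma(a)$, with $\gamma$ so small that $f_0\le Mx^{a-1}/2$ and $\|D^2f_0\|\le\sqrt L/2$. For $p=0,1,2$,

$$(-x)^pf_0^{(p)}(x)\ge cx^{a-1}\quad\text{on }(0,2].\tag{A.12}$$

Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $\|\varphi\|=1$. Divide $(y_i,2y_i]$ into $m_i$ equal cells, and let $\varphi_{ir}$ be the copy of $\varphi$ on cell $r$, scaled to have norm one. Then

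$$|x^p\varphi_{ir}^{(p)}|\le Cm_i^{p+1/2}y_i^{-1/2},\qquad\|D^2\varphi_{ir}\|\le Cm_i^2.$$

By definition, $v_im_i^{j+1}/y_i\le y_i^{2a-2}$. Let $b_0>0$ be a small constant.

*Arbitrary estimators, $j=2k$.* Take $\theta_{ir}=b_0v_i^{1/2}\xi_{ir}$. For $p\le k$ we have $|x^p(f_\theta-f_0)^{(p)}|\le Cb_0x^{a-1}$. By (A.3), $\|D^2(f_\theta-f_0)\|\le Cb_0$. For small $b_0$, (A.12) shows that $f_\theta\in\mathcal F_k$ and $f_\theta\ge f_0/2$. By (A.5), each coefficient in block $i$ costs at least $cv_i$. Hence

$$R_n(k)\ge c\sum_im_iv_i\asymp\omega_{2k}(n).$$

This also covers kernel estimators when $k=0$.

If $a=1$ and $k=2$, then (A.12) still holds on $[\frac12,2]$, which contains block $i^*$. Using that block alone gives $R_n(2)\ge cn^{-4/5}$ and completes Proposition 2.1(i).

*Kernel estimators, $j=2k-1$ and $a<1$.* In each block choose a cell $r_i$ and a sign, uniformly and independently, and put

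$$\chi_i=\pm b_0(m_iv_i)^{1/2}\varphi_{ir_i}.$$

Fix $\rho\in C_c^\infty(0,1)$ with $\rho\ge|\varphi^{(k)}|$. Rescale it in the same way as $\varphi^{(k)}$ to obtain $\rho_i\ge|\chi_i^{(k)}|$. Let $q_i$ vanish to the right of the chosen cell and satisfy $(-1)^kq_i^{(k)}=\rho_i$. Then $q_i+\chi_i$ has the required shape, and

$$0\le q_i+\chi_i\le q_i(0)\le Cy_i^{k-1}\!\int\rho_i\le Cb_0\Big(\frac{v_im_i^{2k}}{y_i}\Big)^{1/2}\le Cb_0y_i^{a-1}.$$

Scaling also gives $\|D^2(q_i+\chi_i)\|\le Cb_0(m_i^5v_i)^{1/2}$, where for $k=2$ we use $\|xq_i'\|\le Cy_i^{3/2}\int\rho_i$.

Since $a<1$, we have $\sum_{i:\,2y_i>x}y_i^{a-1}\le Cx^{a-1}$. Together with (A.3), this shows that for small $b_0$,

$$f=\Big\{f_0+\sum_i(q_i+\chi_i)\Big\}\Big/Z\in\mathcal F_k .$$

The normalizing constant $Z$ lies in $[1,2]$ and does not depend on the signs. In particular, $f\ge f_0/2$.

We may assume that $\mathcal R\le1$. Average (A.6) first over the signs and then over the cells, and apply Bessel's inequality to the variance term. This gives

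$$\mathcal R\ge c\sum_{i,r}v_i\big(\|T\varphi_{ir}-\varphi_{ir}\|^2+\|T\varphi_{ir}\|^2\big)-\frac Cn\ge\frac c2\sum_im_iv_i-\frac Cn.$$

Since $nv_0\to\infty$, (A.3) yields $\mathcal R\ge c\,\omega_{2k-1}(n)$ for large $n$. ▮
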